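# Entropy and Arithmetic in the Law of the Iterated Logarithm for Local Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider the local empirical process at a single bounded, compactly supported function $f$ on $\mathbb R^d$, with bandwidth $n^{-\alpha}$, $0<\alpha<1/d$, at a point where the density is continuous and positive. Its exact almost sure upper limit is found, and the classical law of the iterated logarithm (LIL) is shown to be equivalent to an entropy condition on finite sets of dilates of $f$. The condition can fail for continuous kernels, and it depends on the arithmetic of $\alpha$. The LIL for the exponents $\alpha_1,\dots,\alpha_r$ implies the LIL for an exponent $\beta$, for every continuous kernel, if and only if $\beta$ is an integer combination of $\alpha_1,\dots,\alpha_r$. We also determine the critical modulus of continuity for the LIL and, for uniform observations, the strictly larger critical modulus for Gaussian approximation with error $o(\sqrt{\log\log n})$.

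## 1. INTRODUCTION AND STATEMENTS OF MAIN RESULTS.

Einmahl and Mason (1997), building on Deheuvels and Mason (1994), proved a central limit theorem, a strong approximation and a compact LIL for local empirical processes indexed by functions. Their central limit theorem applies to a class consisting of one arbitrary bounded function. The two almost sure results require a pregaussian class that is closed under the changes of scale $h_m^{-1}\circ h_n$, $m\ge n$. To treat a single kernel estimator one must therefore control a dense set of dilates of the kernel. They do so by assuming bounded variation, as did Hall (1981). Arcones (1997) gave necessary and sufficient conditions, of Ledoux–Talagrand type, for the compact LIL of certain triangular arrays of empirical processes, and applied them to density estimators.

An estimator, however, uses only one dilate at each sample size. We ask which individual functions obey the LIL, and whether the answer depends on the bandwidth. We know of no earlier characterization, nor of a continuous kernel for which the LIL was shown to fail at the usual bandwidths $n^{-\alpha}$. For these bandwidths we answer both questions. The answer to the second turns out to involve transcendental number theory.

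Let $X,X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$, fix $x\in\mathbb R^d$, and put $J=[-1/2,1/2]^d$. Our assumptions are

$(A.i)$ near $x$ the law of $X$ has a density $g$, which is continuous and positive at $x$;

$(A.ii)$ $h_n=n^{-\alpha}$, where $0<\alpha<1/d$;

$(F)$ $f$ is a bounded Borel function vanishing outside $J$.

Bandwidths $cn^{-\alpha}$ and other compact supports reduce to this case by rescaling. The *local empirical process* at $f$ is

$$L_n(f,\alpha)=\sum_{i=1}^n\frac{f((X_i-x)/h_n)-Ef((X-x)/h_n)}{\sqrt{g(x)nh_n^d}}.\tag{1.1}$$

By a *kernel* we mean an even, continuous probability density vanishing outside $J$. For a kernel, (1.1) equals $\sqrt{nh_n^d/g(x)}\,(\hat g_n(x)-E\hat g_n(x))$, where $\hat g_n$ is the density estimator. Write $Lt=\log(t\vee e)$, $LLt=L(Lt)$, and $\|\cdot\|_2$ for the norm of $L^2(\mathbb R^d)$. We say that $(f,\alpha)$ *obeys the LIL* if with probability one

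$$\limsup_{n\to\infty}\pm L_n(f,\alpha)/\sqrt{2LLn}=\|f\|_2.\tag{1.2}$$

The dilations

$$U_tf(u)=e^{td/2}f(e^tu),\qquad t\in\mathbb R,\tag{1.3}$$

form a strongly continuous unitary group on $L^2(\mathbb R^d)$. Let $W$ be the isonormal Gaussian process on this space, and let $I_k$ be the set of integers in $[2^k,2^{k+1})$. For any real $\alpha$, let $N_k(\varepsilon)$ be the least number of closed $\varepsilon$-balls of $L^2$, centered in $\{U_{\alpha\log m}f:m\in I_k\}$, that cover this finite set. Define

$$w_k(f,\alpha)=E\max_{m\in I_k}W(U_{\alpha\log m}f),\qquad D_k(f,\alpha)=\int_0^\infty\sqrt{\log N_k(\varepsilon)}\,d\varepsilon,\tag{1.4}$$

$$\mu(f,\alpha)=\limsup_{k\to\infty}w_k(f,\alpha)/\sqrt{2\log k}\ \in[0,\infty].\tag{1.5}$$

**Theorem 1.1** *Under $(A)$ and $(F)$, with probability one,*

$$\limsup_{n\to\infty}\pm L_n(f,\alpha)/\sqrt{2LLn}=\|f\|_2+\mu(f,\alpha).\tag{1.6}$$

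*Moreover, for an absolute constant $C$,*

$$C^{-1}\mu(f,\alpha)\le\limsup_{k\to\infty}D_k(f,\alpha)/\sqrt{\log k}\le C\mu(f,\alpha).\tag{1.7}$$

*Thus $(f,\alpha)$ obeys the LIL if and only if $D_k(f,\alpha)=o(\sqrt{\log k})$, and the limit in (1.6) is finite if and only if $D_k(f,\alpha)=O(\sqrt{\log k})$.*

**Remark 1.1** It follows that a finite class $\mathcal F$ satisfies the compact LIL, with the unit ball of the reproducing kernel Hilbert space of $W$ as limit set, exactly when $\mu(f,\alpha)=0$ for all $f\in\mathcal F$. Necessity is clear. For sufficiency, use Finkelstein's device of adding a dimension. Adjoin to $\mathcal F$ a smooth function outside its span, and take an orthonormal basis of the enlarged span, on which $\mu(\cdot,\alpha)$ vanishes by Lemma 2.1 below. By (1.6) in all rational directions, the limit points of the normalized coordinate vector lie in the unit ball and include the unit sphere. Now project onto the span of $\mathcal F$.

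Next we describe the set $\mathcal A(f)=\{\alpha\in\mathbb R:\mu(f,\alpha)=0\}$. Its points in $(0,1/d)$ are the exponents for which the LIL holds.

**Theorem 1.2** (i) *Under $(F)$, $\mathcal A(f)$ is a Borel subgroup of $(\mathbb R,+)$. It is either all of $\mathbb R$ or a Lebesgue null set.*

(ii) *Let $\mathcal G$ be a countable subgroup of $\mathbb R$ and $\mathcal E$ a countable set disjoint from $\mathcal G$. There is a kernel $f$ such that $\mu(f,\alpha)=0$ for all $\alpha\in\mathcal G$ and $\mu(f,\beta)=\infty$ for all $\beta\in\mathcal E$.*

Combining the two theorems, with $\mathcal G=\sum\mathbb Z\alpha_i$ and $\mathcal E=\{\beta\}$, gives the following.

**Corollary 1.1** *Assume $(A.i)$ and let $\alpha_1,\dots,\alpha_r,\beta\in(0,1/d)$. The following are equivalent.*

(a) *Every kernel that obeys the LIL with the exponents $\alpha_1,\dots,\alpha_r$ obeys it with the exponent $\beta$.*

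(b) $\beta\in\mathbb Z\alpha_1+\dots+\mathbb Z\alpha_r$.

**Example 1.** Let $d=1$. A kernel that obeys the LIL with bandwidths $n^{-1/3}$ and $n^{-1/5}$ obeys it with $n^{-1/15}$. The LIL for $n^{-1/5}$ implies the LIL for $n^{-2/5}$, but there is a kernel that obeys it for $n^{-2/5}$ and has an infinite upper limit for $n^{-1/5}$. There is also a kernel that obeys the LIL for every rational exponent in $(0,1)$ and violates it for almost every exponent.

A little smoothness removes these effects. Let $\omega(f,t)=\sup_{|y|\le t}\|f(\cdot+y)-f\|_2$, and let $\omega_\infty(f,t)$ be the same modulus in the supremum norm. Under $(F)$ we have $\omega\le\sqrt2\,\omega_\infty$. Two critical moduli will appear:

$$\omega_1(t)=\frac1{\sqrt{L(1/t)\,LL(1/t)}},\qquad\omega_2(t)=\sqrt{\frac{LL(1/t)}{L(1/t)}}.\tag{1.8}$$

**Example 2.** Fix an even $C^\infty$ function $\phi\ge0$ with compact support in $J\setminus\{0\}$ and $\|\phi\|_2=1$. Put $\lambda_0=0$, $\lambda_i=2^{2^i}$ for $i\ge1$, and $\psi_i(u)=\phi(u)\cos(\lambda_iu_1)$. If $c_1,c_2,\ldots\ge0$ and $c_0:=\sum_{i\ge1}c_i\in(0,\infty)$, the Weierstrass type series

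$$\sum_{i\ge0}c_i\psi_i\tag{1.9}$$

is a positive multiple of a kernel. For $\gamma\ge0$, let $K_\gamma$ be the kernel obtained from $c_i=2^{-i/2}i^{-\gamma}$, $i\ge1$.

**Theorem 1.3** *Assume $(A)$ and $(F)$.*

(i) *If $\omega(f,t)=o(\omega_1(t))$ as $t\downarrow0$, then $(f,\alpha)$ obeys the LIL.*

(ii) *We have $\omega_\infty(K_\gamma,t)=O(L(1/t)^{-1/2}LL(1/t)^{-\gamma})$. The constant $\mu(K_\gamma,\alpha)$ is zero if $\gamma>1/2$, positive and finite if $\gamma=1/2$, and infinite if $\gamma<1/2$. Hence $o$ cannot be replaced by $O$ in* (i)*, even with $\omega_\infty$ in place of $\omega$.*

**Remark 1.2** The hypotheses of Einmahl and Mason (1997) make $w_k(f,\alpha)$ bounded in $k$. For $1/2<\gamma<1$ we have $w_k(K_\gamma,\alpha)\to\infty$, by (2.3) and (3.8) below. These kernels obey the LIL but belong to no class satisfying those hypotheses.

We turn to strong approximation. With $W_1,W_2,\dots$ independent copies of $W$, the Gaussian counterpart of (1.1) used by Einmahl and Mason is

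$$\Gamma_n(f,\alpha)=n^{-1/2}\sum_{i=1}^nW_i(U_{\alpha\log n}f).\tag{1.10}$$

**Theorem 1.4** *Let $X$ be uniform on $J$ and let $x=0$.*

(i) *One can construct $(X_i)$ and $(W_i)$ on one probability space so that, for each $\alpha\in(0,1/d)$ and each $f$ satisfying $(F)$ and $\omega(f,t)=o(\omega_2(t))$, with probability one*

$$L_n(f,\alpha)-\Gamma_n(f,\alpha)=o(\sqrt{LLn}).\tag{1.11}$$

(ii) *There is a kernel $f$ with $\omega_\infty(f,t)=O(\omega_2(t))$ such that, for each $\alpha\in(0,1/d)$ and every joint construction of $(X_i)$ and $(W_i)$, with probability one*

$$\limsup_{n\to\infty}|L_n(f,\alpha)-\Gamma_n(f,\alpha)|/\sqrt{LLn}>0.$$

The two almost sure conclusions thus have different thresholds. For example, $K_0$ satisfies (1.11), although its upper limit in (1.6) is infinite. All our results concern power bandwidths, and Theorem 1.4 identifies a critical modulus rather than a criterion for each individual $f$.

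Section 2 proves the entropy inequality behind (1.7). It adapts the argument of Fernique (1975) for stationary Gaussian processes, with multiplication of integers replacing the group structure of the index set. Section 3 contains the proofs of the theorems. There we compare maxima by the smoothed Lindeberg method, as in Chernozhukov, Chetverikov and Kato (2014). Gaussian entropy as an obstruction to almost sure statements goes back to Bourgain (1988), and arithmetic effects in the LIL are known for lacunary sequences; see Fukuyama (2008). Lower bounds for Gaussian approximation of empirical processes appear in Beck (1985). The counting argument in Theorem 1.4(ii) is of a kind also used by Huang, Lin, Wang and Pang (2026).

## 2. A USEFUL ENTROPY INEQUALITY

In this section $c$ and $C$ are absolute positive constants. Throughout the paper, $\xi$ with any subscripts denotes independent standard normal variables, independent of everything else. The following results can be found in Chapters 5 and 13 of Boucheron, Lugosi and Massart (2013).

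**Fact 2.1** *Let $(G_t)$ and $(G'_t)$ be centered Gaussian families indexed by a finite set $T$, with $EG_t^2\le\sigma^2$, and put $M=\max_TG_t$.*

(a) *If $E(G_s-G_t)^2\le E(G'_s-G'_t)^2$ for all $s,t$, then $EM\le E\max_TG'_t$.*

(b) *For all real $s$, $Ee^{s(M-EM)}\le e^{s^2\sigma^2/2}$. Consequently $P(|M-EM|>y)\le2e^{-y^2/2\sigma^2}$ for $y>0$, and if $T=T_1\cup\dots\cup T_r$, then*

$$EM\le\max_iE\max_{T_i}G_t+\sigma\sqrt{2\log r}.\tag{2.1}$$

(c) *If $N(\varepsilon)$ is the covering number of $(G_t)$ in $L^2$, then $EM\le C\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon$. If $n$ of the $G_t$ are pairwise at $L^2$ distance at least $\varepsilon$, then $EM\ge c\varepsilon\sqrt{\log n}$.*

Put $\rho(t)=\|U_tf-f\|_2$. This function is even, continuous, subadditive and at most $2\|f\|_2$, and $\|U_sf-U_tf\|_2=\rho(s-t)$.

**Lemma 2.1** (i) *$w_k(f,\alpha)$ is a seminorm in $f$, bounded by $\sqrt{2k}\,\|f\|_2$. It is even and continuous in $\alpha$, and nondecreasing in $k$.*

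(ii) *For all real $\alpha$ and $\beta$,*

$$w_k(f,\alpha+\beta)\le\sqrt2\,\big(w_k(f,\alpha)+w_k(f,\beta)\big).\tag{2.2}$$

(iii) *If $\Psi:\mathbb R\to L^2$ is $A$-Lipschitz, then $E\max_{m\in I_k}W(\Psi(\alpha\log m))\le A|\alpha|$. In particular, $w_k(f,\alpha)$ is bounded in $k$ when $f$ is smooth with compact support.*

*Proof.* Monotonicity in $k$ follows from $2I_k\subset I_{k+1}$ and the stationarity of $W(U_tf)$. The rest of (i) is immediate from (2.1) and the properties of $\rho$. For (ii), use $\rho^2(s+t)\le2\rho^2(s)+2\rho^2(t)$ and apply Fact 2.1(a) with
$$G'_m=\sqrt2\,\big(W_1(U_{\alpha\log m}f)+W_2(U_{\beta\log m}f)\big).$$
For (iii), take $G'_m=A\alpha\xi\log m$. For smooth $f$ we have $\rho(t)\le|t|\,\|\frac d2f+u\cdot\nabla f\|_2$. ∎

**Proposition 2.1** *Let $f\in L^2(\mathbb R^d)$, $\alpha\in\mathbb R$, $k\ge2$ and $r=\lceil\log k\rceil$. Then*

$$c\,w_k(f,\alpha)\le D_k(f,\alpha)\le C\Big(w_{r(k+1)}(f,\alpha)+\|f\|_2\sqrt{1+\log r}\Big).\tag{2.3}$$

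*Proof.* The first inequality is Fact 2.1(c). For the second, assume $\|f\|_2=1$ and give $T=\{\alpha\log m:m\in I_k\}$ the pseudometric $\rho(s-t)$. Put $\varepsilon_j=2\cdot8^{-j}$. Let $S_j$ be a largest subset of $T$ whose diameter is at most $2\varepsilon_j$ and whose points are pairwise more than $\varepsilon_{j+1}$ apart. Write $n_j=|S_j|$.

Each ball of radius $\varepsilon_j$ can be covered by $n_j$ balls of radius $\varepsilon_{j+1}$. Hence $N_k(\varepsilon_{j+1})\le n_0\cdots n_j$. Since also $N_k\le2^k$ and $\varepsilon_r\sqrt k\le2$,

$$D_k\le\sum_{j<r}\varepsilon_j\sum_{i\le j}\sqrt{\log n_i}+\varepsilon_r\sqrt k\le2\sum_{j<r}\varepsilon_j\sqrt{\log n_j}+2.\tag{2.4}$$

Let $Q\neq\emptyset$ consist of the even or of the odd indices $0\le j<r$, chosen to carry at least half of the last sum. For $s=(s_j)\in\prod_{j\in Q}S_j$ put $\bar s=\sum_{j\in Q}s_j$. If $s$ and $s'$ first differ at the index $j$, subadditivity gives

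$$\rho(\bar s-\bar s')\ge\varepsilon_{j+1}-2(\varepsilon_{j+2}+\varepsilon_{j+4}+\cdots)\ge\varepsilon_j/16.$$

For the same pair, the process $Y_s=\frac1{32}\sum_{i\in Q}\varepsilon_i\xi_{i,s_i}$ satisfies $E(Y_s-Y_{s'})^2\le(\varepsilon_j/16)^2$. By Fact 2.1(a) and (c),

$$E\max_sW(U_{\bar s}f)\ge E\max_sY_s\ge c\sum_{j\in Q}\varepsilon_j\sqrt{\log n_j}.$$

Now $\bar s=\alpha\log m$, where $m$ is a product of $q=|Q|\le r$ elements of $I_k$. Thus $m$ lies in one of the $q$ blocks $I_l$ with $qk\le l<q(k+1)$. By (2.1) and Lemma 2.1(i), the left side above is at most $w_{r(k+1)}+\sqrt{2\log r}$. Together with (2.4), this proves (2.3). ∎

Since $\log(r(k+1))\sim\log k$ and $\log r=o(\log k)$, Proposition 2.1 implies (1.7).

## 3. PROOFS OF MAIN RESULTS

From now on $c$ and $C$ may depend on the fixed data, but not on running indices. We drop the arguments $f$ and $\alpha$ when they are clear.

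**Proof of Theorem 1.1.** It remains to prove (1.6). The case $\|f\|_2=0$ is trivial, so assume $\|f\|_2=1$ and $x=0$. As $\mu(-f,\alpha)=\mu(f,\alpha)$, it is enough to treat the plus sign. Let

$$\bar I_k=\bigcup_{k\le l<2k}I_l,\qquad M_k=E\max_{m\in\bar I_k}\Gamma_m.$$

**Lemma 3.1** *As $k\to\infty$,*

$$w_k+(1-o(1))\sqrt{2\log k}\le M_k\le w_{2k}+1+\sqrt{2\log k}.$$

*Proof.* Each $\Gamma_m$ has variance one, and $E(\Gamma_m-\Gamma_n)^2=\delta^2(\log(m/n))$, where

$$\delta^2(t)=2-2e^{-|t|/2}\langle U_{\alpha t}f,f\rangle.$$

Note that $|\delta^2(t)-\rho^2(\alpha t)|\le|t|$. Add an independent Brownian motion, evaluated at $\log m$, first to $W(U_{\alpha\log m}f)$ and then to $\Gamma_m$. Two applications of Fact 2.1(a) give

$$\Big|E\max_{I_l}\Gamma_m-w_l\Big|\le1.\tag{3.1}$$

The upper bound follows from (3.1) and (2.1).

For the lower bound, fix $0<\eta<1/2$. Choose an integer $R$ such that $\delta^2(t)\le2\eta$ for $|t|\le1/R$ and $\delta^2(t)\ge2-2\eta$ for $|t|\ge(R-1)\log2$. Split $I_k$ into at most $R$ pieces, on each of which $\log m$ varies by at most $1/R$. By (2.1) and (3.1), one piece $I$ satisfies

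$$E\max_I\Gamma_m\ge w_k-1-\sqrt{2\log R}.$$

The integers $2^{Ri}m$, with $m\in I$ and $0\le i<\lfloor k/R\rfloor$, belong to $\bar I_k$. Compare $\Gamma_{2^{Ri}m}$ with $Y_{i,m}=\sqrt{1-2\eta}\,\xi_i+\Gamma_m$. For equal values of $i$ the increments have equal variances. For different values of $i$ the variance is at least $2-2\eta$ for the first process and at most $2-2\eta$ for the second. Therefore

$$M_k\ge\sqrt{1-2\eta}\;E\max_{i<\lfloor k/R\rfloor}\xi_i+w_k-1-\sqrt{2\log R}.$$

The expected maximum on the right is asymptotic to $\sqrt{2\log k}$, and $\eta$ is arbitrary. ∎

**Lemma 3.2** *There are numbers $M'_k=(1+o(1))M_k+o(1)$ such that, for all large $k$ and all $y>0$,*

$$P\Big(\Big|\max_{\bar I_k}L_m-M'_k\Big|>y+5\Big)\le2e^{-y^2/4}+C2^{-ck}.$$

*Proof.* Put $f_m=U_{\alpha\log m}f/\sqrt{g(0)}$. The vector $(L_m)_{m\in\bar I_k}$ is the sum of the independent centered vectors $V_i$, $i<2^{2k}$, with coordinates

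$$V_{i,m}=m^{-1/2}1\{i\le m\}\big(f_m(X_i)-Ef_m(X)\big).$$

Let $V'_i$ be independent centered Gaussian vectors with the same covariances. Put $G=\sum_iV'_i$ and $M'_k=E\max_mG_m$. For large $k$, each $G_m$ has variance at most $2$.

For $m\in I_l$, the function $f_m$ is bounded by $C2^{l\alpha d/2}$ and vanishes outside $2^{-l\alpha}J$, a set of probability at most $C2^{-l\alpha d}$. Hence

$$\sum_iE\max_{m\in I_l}|V_{i,m}|^3\le C2^{-l(1-\alpha d)/2},\qquad\sum_iE\max_{m\in I_l}|V'_{i,m}|^3\le Cl^{3/2}2^{-l/2}.$$

Summing over $k\le l<2k$ gives $\sum_iE(|V_i|_\infty^3+|V'_i|_\infty^3)\le C2^{-ck}$.

The function $S(z)=k^{-1}\log\sum_{m\in\bar I_k}e^{kz_m}$ satisfies $0\le S(z)-\max_mz_m\le2$. Its $j$th derivative in a direction $v$ is $k^{j-1}$ times the $j$th cumulant of $m\mapsto v_m$ under a probability measure on $\bar I_k$.

Take $\theta:\mathbb R\to[0,1]$, with three derivatives bounded by an absolute constant, such that $\theta(s)=0$ for $|s-M'_k|\le y+2$ and $\theta(s)=1$ for $|s-M'_k|\ge y+3$. The third derivative of $\theta\circ S$ in the direction $v$ is at most $Ck^2|v|_\infty^3$ in absolute value. Replacing the $V_i$ by the $V'_i$ one at a time and using Taylor's formula, we get

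$$|E\theta(S(L))-E\theta(S(G))|\le Ck^22^{-ck}.$$

The probability in the lemma is at most $E\theta(S(L))$, while $E\theta(S(G))\le P(|\max_mG_m-M'_k|>y)$. Fact 2.1(b) now gives the stated bound.

To estimate $M'_k$, set $G'_m=G_m+m^{-1/2}Ef_m(X)\sum_{i\le m}\xi_i$. Since $|Ef_m(X)|\le C2^{-k\alpha d/2}$, we have $E\max_mG'_m-M'_k\to0$. Moreover

$$E(G'_m-G'_n)^2=\sum_i\int\big(m^{-1/2}1\{i\le m\}f_m-n^{-1/2}1\{i\le n\}f_n\big)^2g\,du.$$

The same expression with $g(0)$ in place of $g$ equals $E(\Gamma_m-\Gamma_n)^2$. As $g/g(0)\to1$ uniformly on $2^{-k\alpha}J$, Fact 2.1(a) yields $E\max_mG'_m=(1+o(1))M_k$. ∎

Now let $k$ run through the powers of $2$. The corresponding sets $\bar I_k$ partition $\{2,3,\dots\}$, and $LLm=\log k+O(1)$ on $\bar I_k$. By Lemma 3.2 with $y=\varepsilon\sqrt{\log k}$ and the Borel–Cantelli lemma, with probability one

$$\max_{\bar I_k}L_m=M'_k+o(\sqrt{\log k}).$$

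Because $w_k$ is nondecreasing, both $w_k/\sqrt{2\log k}$ and $w_{2k}/\sqrt{2\log k}$ have upper limit $\mu$ along the powers of $2$. Lemma 3.1 then gives (1.6). ∎

**Proof of Theorem 1.2.** By Lemma 2.1, $\mu(f,\cdot)$ is even and Borel, vanishes at $0$, and satisfies $\mu(f,\alpha+\beta)\le\sqrt2(\mu(f,\alpha)+\mu(f,\beta))$. Thus $\mathcal A(f)$ is a Borel subgroup. If it has positive measure, it contains a neighborhood of $0$ by Steinhaus' theorem, and so equals $\mathbb R$. This proves (i).

For (ii) we need two results from number theory. The first is due to Emsalem (1987) and rests on work of Waldschmidt; see Chapter 11 of Waldschmidt (2000). It also follows by induction on $r$ from the Waldschmidt–Masser theorem, Theorem 1.6 in Dasgupta (2023). For $r=2$ it is the six exponentials theorem.

**Fact 3.1** *Let $\gamma_1,\dots,\gamma_r\in\mathbb R$ be linearly independent over $\mathbb Q$. The vectors $z\in\mathbb C^r$ such that $\sum\gamma_sz_s=0$ and every $e^{z_s}$ is algebraic form a $\mathbb Q$-vector space of dimension at most $r(r-1)$.*

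The second is Kronecker's approximation theorem. Write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Fact 3.2** *Let $\chi:\mathbb R\to\mathbb T$ be a group homomorphism, not necessarily continuous, and let $T\subset\mathbb R$ be finite. There is a sequence of real numbers $\nu\to\infty$ along which $\nu t\to\chi(t)$ in $\mathbb T$ for every $t\in T$.*

**Lemma 3.3** *Suppose that $\beta\notin\mathbb Z\alpha_1+\dots+\mathbb Z\alpha_j$, and let*

$$H=\Big\{\sum_{i\le j}\alpha_i\log q_i:\ q_1,\dots,q_j\in\mathbb Q_{>0}\Big\}.$$

*There is a $p_0$ such that $\beta\log(p/p')\notin H$ for all distinct primes $p,p'\ge p_0$.*

*Proof.* Let $\gamma_1,\dots,\gamma_r$ be a $\mathbb Z$-basis of the group generated by $\alpha_1,\dots,\alpha_j,\beta$. Write $\alpha_i=\sum_sa_{is}\gamma_s$ and $\beta=\sum_sb_s\gamma_s$ with integer coefficients. Let $\mathcal Y$ be the multiplicative group of all $y\in\mathbb Q_{>0}^r$ with $\sum_s\gamma_s\log y_s=0$. By Fact 3.1 it has finite rank. Hence only finitely many primes occur in the factorizations of the coordinates of its elements. Let $p_0$ exceed all of them.

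Suppose that $\beta\log(p/p')=\sum_i\alpha_i\log q_i$ with $p\ge p_0$ and $p'\ne p$. The vector with coordinates $y_s=(p/p')^{b_s}\prod_iq_i^{-a_{is}}$ belongs to $\mathcal Y$, so $p$ has exponent zero in each $y_s$. If $e_i$ is the exponent of $p$ in $q_i$, this says that $b_s=\sum_ie_ia_{is}$ for all $s$. Then $\beta=\sum_ie_i\alpha_i$, a contradiction. ∎

Let $\phi$ be as in Example 2, and let $A$ be a Lipschitz constant for $t\mapsto U_t\phi$.

**Lemma 3.4** *In the setting of Lemma 3.3, let $\Pi$ be a finite set of at least two primes, all at least $p_0$. There is a smooth even function $K$ with $|K|\le\phi$ such that*

$$\|U_{\beta\log p}K-U_{\beta\log p'}K\|_2\ge1/2\quad\text{for distinct }p,p'\in\Pi,\tag{3.2}$$

$$w_k(K,\alpha_i)\le A|\alpha_i|+\sqrt{\log k}\quad\text{for all }k\ge3\text{ and }i\le j.\tag{3.3}$$

*Proof.* Let $T_0=\{\beta\log(p/p'):p,p'\in\Pi,\ p\ne p'\}$, which is disjoint from $H$. The characters of the abstract abelian group $\mathbb R/H$ separate its points. So for some $r$ there is a homomorphism $\chi:\mathbb R\to\mathbb T^r$ that vanishes on $H$ and at no point of $T_0$.

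On $\mathbb T^r$, with its Haar probability measure, put $\Theta(\theta)=\sum_l(\cos\theta_l+\cos2\theta_l)$. If $a\ne0$, neither $\Theta(\cdot+a)-\Theta$ nor $\Theta(\cdot+a)+\Theta$ is constant. A nonconstant trigonometric polynomial has an absolutely continuous distribution. Hence, by the Riemann–Lebesgue lemma, $\Phi=\cos(R\Theta)$ satisfies $\int\Phi^2\to1/2$ and $\int\Phi\,\Phi(\cdot+a)\to0$ as $R\to\infty$. Fix $R$ such that

$$\int\Phi^2-\Big|\int\Phi\,\Phi(\cdot+\chi(t))\Big|>\frac14,\qquad t\in T_0.\tag{3.4}$$

For $\nu\in\mathbb R^r$, $t\in\mathbb R$ and $\theta\in\mathbb T^r$ define

$$\Psi_\nu(t,\theta)(u)=U_t\phi(u)\,\Phi(\nu\log|u|+\theta),\qquad K^\nu=\Psi_\nu(0,0).$$

Then $K^\nu$ is smooth and even, $|K^\nu|\le\phi$, and $U_tK^\nu=\Psi_\nu(t,\nu t)$. Moreover

$$\|\Psi_\nu(t,\theta)-\Psi_\nu(t',\theta')\|_2\le A|t-t'|+\mathrm{Lip}(\Phi)|\theta-\theta'|.\tag{3.5}$$

The right side does not involve $\nu$. By Fact 2.1(c), $w_k(K^\nu,\alpha_i)$ is therefore bounded uniformly in $k$, $\nu$ and $i\le j$. So there is a $k^*$, independent of $\nu$, such that $K^\nu$ satisfies (3.3) for all $k\ge k^*$.

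Apply Fact 3.2 to each coordinate of $\chi$. We obtain a sequence of vectors $\nu$ with $\nu_1\to\infty$ and $\nu_{l+1}/\nu_l\to\infty$, along which $\nu t\to\chi(t)$ on the finite set

$$T_0\cup\{\alpha_i\log m:\ i\le j,\ m<2^{k^*}\}.$$

All limits below are along this sequence. Since $\chi(\alpha_i\log m)=0$, (3.5) gives

$$\|U_{\alpha_i\log m}K^\nu-\Psi_\nu(\alpha_i\log m,0)\|_2\to0,\qquad m<2^{k^*}.$$

By Lemma 2.1(iii), $w_k(K^\nu,\alpha_i)\le A|\alpha_i|+o(1)$ for $k<k^*$. Thus (3.3) eventually holds for all $k\ge3$.

Finally, $|n\cdot\nu|\to\infty$ for each nonzero $n\in\mathbb Z^r$. The Riemann–Lebesgue lemma and uniform approximation by trigonometric polynomials give

$$\int q(u)\,\Xi(\nu\log|u|)\,du\to\int q\int\Xi$$

for integrable $q$ on $\mathbb R^d$ and continuous $\Xi$ on $\mathbb T^r$. Hence, for $t\in T_0$,

$$\|U_tK^\nu-K^\nu\|_2^2\to2\int\Phi^2-2\langle U_t\phi,\phi\rangle\int\Phi\,\Phi(\cdot+\chi(t)).$$

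This limit exceeds $1/2$ by (3.4), so (3.2) eventually holds as well. ∎

We now construct the kernel, assuming as we may that $\mathcal E\ne\emptyset$. List $\mathcal G$ as $\alpha_1,\alpha_2,\dots$, with repetitions allowed. Let $\beta_1,\beta_2,\dots$ run through $\mathcal E$, taking each value infinitely often. Put $\varepsilon_j=10^{-j}$.

Suppose that smooth functions $K^{(1)},\dots,K^{(j-1)}$ have been chosen, and set $F_j=\sum_{i<j}\varepsilon_iK^{(i)}$. By Lemma 2.1(iii), $C_j=\sup_kw_k(F_j,\beta_j)$ is finite. Let $p_0$ be given by Lemma 3.3 for $\alpha_1,\dots,\alpha_j,\beta_j$. Choose $k_j\ge j$ so large that $2^{k_j}\ge p_0$, that $I_{k_j}$ contains at least $2^{k_j/2}$ primes, and that

$$c\,\frac{\varepsilon_j}4\sqrt{\log2^{k_j/2}}-C_j\ge j\sqrt{\log k_j},$$

where $c$ is the absolute constant of Fact 2.1(c). Let $K^{(j)}$ be given by Lemma 3.4, with $\Pi$ the set of primes in $I_{k_j}$.

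The sum $F=\sum_j\varepsilon_jK^{(j)}$ is even and continuous, and $|F|\le\phi/9$. By (3.2), the functions $U_{\beta_j\log p}(F-F_j)$, for $p$ prime in $I_{k_j}$, are pairwise at distance at least $\varepsilon_j(1/2-2/9)\ge\varepsilon_j/4$. Fact 2.1(c) and Lemma 2.1(i) give $w_{k_j}(F,\beta_j)\ge j\sqrt{\log k_j}$. Hence $\mu(F,\beta)=\infty$ for all $\beta\in\mathcal E$.

On the other hand, for $j\ge i$ and $k\ge3$, (3.3) gives

$$w_k(F,\alpha_i)\le w_k(F_j,\alpha_i)+2\varepsilon_j\big(A|\alpha_i|+\sqrt{\log k}\big).$$

The first term is bounded in $k$, so $\mu(F,\alpha_i)\le2\varepsilon_j$. Letting $j\to\infty$ shows that $\mu(F,\alpha_i)=0$. Adding $\phi$ does not change $\mu$, and a positive multiple of $\phi+F$ is the required kernel. ∎

**Proof of Theorem 1.3.** Convolve $f$ with a smooth approximate identity supported in the ball of radius $\tau\le1$. The result is within $\omega(f,\tau)$ of $f$ in $L^2$, and its gradient has $L^2$ norm at most $C/\tau$. It follows that

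$$\rho(t)\le2\omega(f,\tau)+C|t|/\tau.$$

Take $\tau=1/\lambda_i$ and put $e_i=2\omega(f,1/\lambda_i)+C/\lambda_i$. Then $\rho(t)\le e_i$ for $|t|\le\lambda_i^{-2}$, so $N_k(e_i)\le C\lambda_i^2$. Use these bounds for $i\le n=\lceil\log_2k\rceil$, and use $N_k(\varepsilon)\le2^k$ for $\varepsilon<e_n$. This gives

$$D_k\le C+C\sum_{i=1}^n2^{i/2}e_i.$$

Since $\omega_1(1/\lambda_i)\asymp2^{-i/2}i^{-1/2}$, we get $D_k=o(\sqrt{\log k})$ if $\omega(f,t)=o(\omega_1(t))$, and $D_k=O(\sqrt{\log k})$ if $\omega(f,t)=O(\omega_1(t))$. With Theorem 1.1, this proves (i).

Now let $f$ be the series (1.9), with $0\le c_i\le2^{-i/2}i^b$ for $i\ge1$ and a real $b$. For $1/\lambda_{n+1}<t\le1/\lambda_n$,

$$\omega_\infty(f,t)\le C\sum_{i\le n}c_i\frac{1+\lambda_i}{\lambda_n}+C\sum_{i>n}c_i\le C2^{-n/2}n^b\le C\,\frac{LL(1/t)^b}{L(1/t)^{1/2}}.\tag{3.6}$$

This proves the assertion about the modulus of $K_\gamma$, and with it the upper bounds on $\mu(K_\gamma,\alpha)$.

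For the lower bounds, repeated integration by parts shows that for every $N\ge1$ and $|t|\le1$,

$$|\langle U_t\psi_l,\psi_i\rangle|\le\begin{cases}C_N\max(\lambda_l,\lambda_i)^{-N},&l\ne i,\\ C_N(1+\lambda_i|t|)^{-N},&l=i,\end{cases}\tag{3.7}$$

and that $\|\psi_i\|_2^2=1/2+O(1/\lambda_i)$. Here we used that $|e^t\lambda_l-\lambda_i|\ge\max(\lambda_l,\lambda_i)/10$ for $l\ne i$.

Let $c_i=2^{-i/2}i^{-\gamma}$. As $\|\psi_i\|_2\le1$, (3.7) gives a constant $R$ such that, for all large $i$ and $R/\lambda_i\le|t|\le1$,

$$\rho(t)\ge\langle f-U_tf,\psi_i\rangle\ge\frac{c_i}2-\frac{Cc_i}{\lambda_i|t|}-\frac C{\lambda_i}\ge\frac{c_i}4.$$

Suppose that $i\le\log_2k$, that is, $\lambda_i\le2^k$. The block $I_k$ contains an arithmetic progression with step $\lceil2^k/\sqrt{\lambda_i}\rceil$ and at least $\sqrt{\lambda_i}/2$ terms. Any two of its terms satisfy

$$\frac\alpha{2\sqrt{\lambda_i}}\le\alpha|\log(m/m')|\le1.$$

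Hence there is an $i_0$, independent of $k$, such that $N_k(\varepsilon)\ge\sqrt{\lambda_i}/2$ whenever $i_0\le i\le\log_2k$ and $\varepsilon<c_i/8$. Since $c_i-c_{i+1}\ge c_i/4$,

$$D_k(K_\gamma,\alpha)\ge c\sum_{i_0\le i\le\log_2k}i^{-\gamma}.\tag{3.8}$$

By (1.7), $\mu(K_\gamma,\alpha)$ is positive for $\gamma=1/2$ and infinite for $\gamma<1/2$. ∎

**Proof of Theorem 1.4.** We start from the following theorem of Komlós, Major and Tusnády (1975).

**Fact 3.3** *One can construct independent uniform $[0,1]$ variables $Y_i$ and independent Brownian bridges $B_i$ such that with probability one*

$$\sup_{0\le s\le1}\Big|\sum_{i\le n}\big(1\{Y_i\le s\}-s-B_i(s)\big)\Big|=O(\log^2n).$$

Let $\pi:[0,1]\to J$ deal the binary digits of its argument in turn to the $d$ coordinates, and then subtract $1/2$ from each coordinate. This map preserves Lebesgue measure, and the preimage of each dyadic subcube of $J$ is an interval up to a null set. Put $X_i=\pi(Y_i)$ and

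$$W_i(\psi)=\int_0^1\psi(\pi(s))\,d\big(B_i(s)+s\xi_i\big),\qquad\psi\in L^2(J).$$

These are independent isonormal processes on $L^2(J)$, the only part of $L^2(\mathbb R^d)$ that enters (1.10).

Fix $\kappa>0$ with $\kappa d<(1-\alpha d)/2$. Let $f_n=U_{\alpha\log n}f$. Let $\bar f_n$ be obtained by averaging $f_n$ over the dyadic subcubes of $J$ whose side lies in $(n^{-\alpha-\kappa}/2,\,n^{-\alpha-\kappa}]$. It is nonzero on at most $Cn^{\kappa d}$ cubes, is bounded by $Cn^{\alpha d/2}$, and has integral $O(n^{-\alpha d/2})$. By Fact 3.3 and the LIL for $\sum\xi_i$, with probability one

$$n^{-1/2}\sum_{i\le n}\Big(\bar f_n(X_i)-\int\bar f_n-W_i(\bar f_n)\Big)=O\big(n^{\kappa d-(1-\alpha d)/2}\log^2n+n^{-\alpha d/2}\sqrt{LLn}\big)=o(1).$$

The remainder $r_n=f_n-\bar f_n$ satisfies $\|r_n\|_\infty\le Cn^{\alpha d/2}$. By Jensen's inequality on each cube,

$$\|r_n\|_2^2\le2^d\,\omega(f,\sqrt d\,n^{-\kappa})^2=o(LLn/Ln).$$

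Fix $\varepsilon>0$. Bernstein's inequality and the Gaussian tail bound show that, for large $n$, each of

$$n^{-1/2}\Big|\sum_{i\le n}\Big(r_n(X_i)-\int r_n\Big)\Big|\qquad\text{and}\qquad n^{-1/2}\Big|\sum_{i\le n}W_i(r_n)\Big|$$

exceeds $\varepsilon\sqrt{LLn}$ with probability at most $n^{-2}$. The Borel–Cantelli lemma proves (i).

For (ii), let $f$ be the series (1.9) with $c_i=2^{-i/2}i^{1/2}$ for $i\in\{2,4,8,\dots\}$ and $c_i=0$ for all other $i\ge1$. By (3.6), $\omega_\infty(f,t)=O(\omega_2(t))$. It suffices to prove the lower bound for $f$, which is a multiple of a kernel.

Let $i\to\infty$ through the powers of $2$ and put $n=\lambda_i$, so that $c_i^2\log n\sim LLn$. Write

$$f^-=\sum_{l<i}c_l\psi_l,\qquad f^\circ=f^-+c_i\psi_i,\qquad f^+=f-f^\circ.$$

We have $\|f^+\|_2^2\log n\le Ci2^{-i}\to0$. Bernstein's inequality and the Gaussian tail bound then give

$$\max_{n\le m<2n}\big(|L_m(f^+)|+|\Gamma_m(f^+)|\big)\to0\quad\text{in probability}.\tag{3.9}$$

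Now take $\kappa=\alpha d/4$. Let $\mathcal M$ be the arithmetic progression in $[n,2n)$ with first term $n$ and step $\lceil n^\kappa\rceil$, so that $n^{1-\kappa}/2\le|\mathcal M|\le n$. For distinct $m,m'\in\mathcal M$, the number $t=\alpha\log(m/m')$ satisfies $\alpha n^{\kappa-1}/2\le|t|\le1$.

By (3.7) with $N$ large, the covariance matrix of $(\Gamma_m(f^\circ))_{m\in\mathcal M}$ is the sum of three matrices: the covariance matrix of $(\Gamma_m(f^-))_{m\in\mathcal M}$, the identity times $c_i^2\|\psi_i\|_2^2$, and a matrix with entries $O(n^{-2})$. Its smallest eigenvalue is therefore at least $c_i^2/4$ for large $i$. Thus $(\Gamma_m(f^\circ))$ is distributed as $(c_i\xi_m/2)$ plus an independent vector.

Put $\eta=(c_i/2)\sqrt{\kappa\log n}$ and condition on that vector. For large $i$ and every $y\in\mathbb R^{\mathcal M}$ we obtain

$$P\Big(\max_{\mathcal M}|\Gamma_m(f^\circ)-y_m|\le\eta\Big)\le P\big(|\xi|\le\sqrt{\kappa\log n}\big)^{|\mathcal M|}\le\exp(-n^{1-2\kappa}/2).\tag{3.10}$$

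The empirical vector has far fewer possibilities. With probability tending to one, at most $4n^{1-4\kappa}$ of $X_1,\dots,X_{2n}$ lie in $n^{-\alpha}J$, and $f^\circ(m^\alpha X_j)=0$ for all the others when $m\ge n$. For $m<2n$, the function $f^\circ(m^\alpha\cdot)$ has Lipschitz constant at most $Cn^2$. Rounding the observations in $n^{-\alpha}J$ to a grid of mesh $n^{-4}$ therefore changes each $L_m(f^\circ)$, $m\in\mathcal M$, by $o(1)$.

The rounded vector is determined by the indices and rounded positions of these observations. So there is a nonrandom set $\mathcal Z\subset\mathbb R^{\mathcal M}$ with

$$|\mathcal Z|\le\exp(Cn^{1-4\kappa}\log n)$$

such that, with probability tending to one, $(L_m(f^\circ))_{m\in\mathcal M}$ is within $1$ of $\mathcal Z$ in the maximum norm. By (3.10) and a union bound, $(\Gamma_m(f^\circ))_{m\in\mathcal M}$ is farther than $\eta$ from $\mathcal Z$ with probability tending to one.

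These two statements and (3.9) involve only the separate laws of $(X_j)$ and $(W_j)$. Hence, under every joint construction,

$$P\Big(\max_{m\in\mathcal M}|L_m(f)-\Gamma_m(f)|\ge\eta-2\Big)\to1.$$

Events whose probabilities tend to one occur infinitely often almost surely. Since $\eta\sim\frac14\sqrt{\alpha d\,LLn}$, we conclude that with probability one

$$\limsup_{m\to\infty}|L_m(f)-\Gamma_m(f)|/\sqrt{LLm}\ge\tfrac14\sqrt{\alpha d}.\qquad∎$$
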